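# Outlier-Robust Tensor PCA at Linear Rank with Exponentially Many Gaussian Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery from an $n_1\times n_2\times n_3$ tensor in which $N$ lateral slices are clean, with tubal rank at most $r$ and incoherence $\mu$, and the others are corrupted. When $r$ and $N$ are proportional to $n_1$, the guarantees we know for efficient methods allow only polynomially many outliers, whatever the tube length $n_3$. We give a method, built from convex programs of polynomial size, that benefits from long tubes. Suppose the corruptions are Gaussian, while an adversary chooses their positions, their magnitudes and their components inside the subspace. If $\mu r$ is a small constant fraction of $\min(N,n_1-r)$, the method recovers the column space and the outlier set for $n_2$ up to $\exp(\gamma n_3(n_1-r)/(\mu r))$, where $\gamma>0$ is an absolute constant. If $n_1-r$ is large and $n_3$ exceeds a polynomial in $N$ and $\log n_2$ whose degree depends on $\epsilon$, a lifted version succeeds for $\mu r\le(1-\epsilon)\min(N,n_1-r)$. No estimator can achieve this with $1+\epsilon$ in place of $1-\epsilon$. The first result follows from a deterministic guarantee with an optimal constant. The clean slices are assumed noiseless throughout.

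## 1. Introduction

Suppose that we observe
$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3},$$
where $\mathcal L_0$ has low tubal rank and $\mathcal E_0$ is supported on an unknown set $\Theta_0$ of lateral slices. The task is to find $\Theta_0$ and the column space of $\mathcal L_0$. Zhou and Feng [1] extended outlier pursuit [2, 3] to this problem through the OR-TPCA program
$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_{2,1},\quad\text{s.t. }\mathcal X=\mathcal L+\mathcal E.\tag{1}$$

Their main theorem takes $\lambda=1/\sqrt{\log n_2}$, a uniformly random support, and tubal rank at most $\rho_rn_2/(\mu_1\log\max(n_1,n_2))$. Here $\rho_r$ is a constant, and the incoherence parameter $\mu_1$ is normalized so that $\mu_1\ge n_3$. The theorem also assumes that the normalized outlier slices have spectral norm at most $\sqrt{\log n_2}/4$, which forces $|\Theta_0|\le n_1\log(n_2)/16$. Its incoherence and spectral assumptions concern tensors derived from the optimizer. Wu [4] proved a guarantee of the same type for tensor low-rank representation. In these results a longer third mode gives no advantage.

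One can instead apply a matrix method to a single Fourier slice. With $N$ inliers of rank $r$, Tyler's estimator handles $N(n_1-r)/r$ outliers under a stability condition [6], and going further is hard in the worst case under the small set expansion conjecture [5]. For uniformly random inliers and outliers, Soltanolkotabi and Candès [7] handle up to about $n_1(N/r)^{O(n_1/r)}$ outliers. Other methods pass the threshold of [5] under distributional assumptions [8, 9, 10]. However, when $N\asymp r\asymp n_1$, we know of no efficient guarantee for more than polynomially many outliers.

All frequencies of a tensor share one outlier set, and we exploit this fact. We ask how cheaply each slice can be represented using a limited number of slices, the same ones at every frequency. We delete the expensive slices and repeat. We call the method *budgeted leverage peeling* (BLP). Writing $d=n_1-r$, our contributions are as follows.

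1) **A deterministic guarantee with an optimal constant** (Theorem 1). Its assumptions concern the ground truth, allow any support and any magnitudes, and involve only a bounded number $s\ge N$ of outliers at a time. It covers the instances certified in [1], provided that their unspecified constant satisfies $\rho_r<15n_3/16$ (Proposition 1).

2) **Exponentially many Gaussian outliers** (Theorem 2). For large $d$ and $n_3\ge C_\epsilon\log n_2$, BLP succeeds when $\mu r(1/N+1/d)\le1-\epsilon$. For example, take $n_1=n_3=N=n$, $r=n/4$ and $\mu\le3/2$. Then BLP tolerates $e^{\Omega(n)}$ outliers, while the threshold of [5, 6] is $3n$. Program (1) can fail beyond $3n$ outliers for every $\lambda$ (Proposition 3), so a different method is needed.

3) **The identifiability limit** (Theorem 3). For Gaussian outliers, large $d$ and polynomially long tubes, a hierarchy of relaxations reaches $\mu r\le(1-\epsilon)\min(N,d)$. The constant $1$ cannot be increased for any estimator.

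BLP draws on several earlier ideas. Self-representation cost is used as an outlier score in [7], which is the closest work. Group-sparse self-representation under the t-product appears in [11]. Leverage is used as an outlier score in [13], and points of high leverage are deleted repeatedly in [12]. Our basic cost is a group form of the $k$-support norm [14]. The benefit of many channels with a common support is known in sparse recovery [15]. Our lifting uses the moment hierarchy [16] with selection variables, as in [10].

## 2. Notations and Preliminaries

### 2.1. Notations

We write $\mathcal A_j$ for the $j$-th lateral slice of $\mathcal A$, and $\mathcal A_S$ for the slices indexed by $S$. The matrix $\bar A^{(k)}$ is the $k$-th frontal slice after a DFT along the third mode. The tensor $\mathring e_j\in\mathbb R^{n_2\times1\times n_3}$ is the $j$-th lateral slice of the identity tensor $\mathcal I$. The map $\mathcal B(\cdot)$ scales every nonzero lateral slice to unit Frobenius norm.

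The inlier set is $\Omega=\{1,\dots,n_2\}\setminus\Theta_0$, and $N=|\Omega|$. The integer $r$, with $1\le r<n_1$, is an upper bound on the tubal rank of $\mathcal L_0$, and $d=n_1-r$. We assume $n_2\ge3$.

### 2.2. Preliminaries

The t-product $*$ and the conjugate transpose act slice by slice in the Fourier domain [17]. We use
$$\langle\mathcal A,\mathcal A'\rangle=\frac1{n_3}\sum_k\operatorname{tr}\big(\bar A^{(k)*}\bar A'^{(k)}\big),\quad\|\mathcal A\|=\max_k\|\bar A^{(k)}\|,\quad\|\mathcal A\|_*=\frac1{n_3}\sum_k\|\bar A^{(k)}\|_*,$$
and $\|\mathcal A\|_{2,1}=\sum_j\|\mathcal A_j\|_F$. The tubal rank is the largest of the ranks of the $\bar A^{(k)}$, and the average rank is their mean. When we build a tensor frequency by frequency, we make conjugate choices at conjugate frequencies, so that it is real.

The column space $\operatorname{Range}(\mathcal A)$ is the family of column spaces of the $\bar A^{(k)}$. Let $\mathcal P$ be the orthogonal projector onto $\operatorname{Range}(\mathcal L_0)$, and let $\mathcal P^\perp=\mathcal I-\mathcal P$. As in [1], we assume $\operatorname{Range}(\mathcal L_0)=\operatorname{Range}(\mathcal X_\Omega)$. Finding $\Omega$ therefore recovers both the column space and the outlier set.

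A tensor $\mathcal G$ is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. The matrices $\bar G^{(k)}/\sqrt{n_3}$ are then standard real or complex Gaussian matrices, independent except for conjugate pairs. If $\mathcal R*\mathcal R^*=\mathcal I$, then $\mathcal R*\mathcal G$ is standard Gaussian too.

## 3. Budgeted Leverage Peeling

### 3.1. Formulation of BLP

Fix an integer budget $s$ with $N\le s\le n_2$. For a set $T$ of surviving slices and $j\in T$, define
$$\Lambda_1(j,T)=\min_{w,c}\sum_{i\in T}\frac{\|c_i\|_F^2}{w_i},\quad\text{s.t. }\sum_{i\in T}\mathcal X_i*c_i=\mathcal X_j,\ \ 0\le w_i\le1,\ \ \sum_{i\in T}w_i\le s.\tag{2}$$
Here each $c_i\in\mathbb R^{1\times1\times n_3}$ is a tube, and $w_i=0$ forces $c_i=0$ at no cost.

For $s=n_2$, this cost is the leverage of slice $j$ averaged over frequencies. A smaller budget stops an outlier from spreading its representation over a huge number of other outliers. Since $w$ is shared by all frequencies, a chance alignment at one frequency is of little use.

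### 3.2. Optimization

> **Algorithm 1 (BLP).**
> **Input:** $\mathcal X$, budget $s$, threshold $\tau$, level $t$.
> **Initialize:** $T=\{1,\dots,n_2\}$.
> **While** some $j\in T$ has $\Lambda_t(j,T)>\tau$, delete all such $j$ from $T$.
> **Output:** $T$ and $\operatorname{Range}(\mathcal X_T)$.

Levels $t\ge2$ are defined in Sec. 4. At level 1, the algorithm solves at most $n_2^2$ second-order cone programs, each with $O(n_2n_3)$ variables. As in [1], we work with exact real data and exact optimal values.

### 3.3. Exact Subspace Recovery Guarantees

**Incoherence of the Inliers:** Let $\bar\Pi^{(k)}$ be the orthogonal projector onto the range of $\bar X_\Omega^{(k)*}$. Put
$$\ell=\max_{j\in\Omega}\frac1{n_3}\sum_k\bar\Pi^{(k)}_{jj},$$
and let $\mu\ge1$ satisfy $\ell\le\mu r/N$. Suppose the inliers have standard Gaussian coefficients in a subspace of rank $r\le N$ at every frequency. Then each $\bar\Pi^{(k)}_{jj}$ lies in $[0,1]$ and has mean $r/N$. By Hoeffding's inequality, with probability at least $1-1/N$,
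$$\ell\le r/N+O\big(\sqrt{\log(N)/n_3}\big).\tag{3}$$

**Restricted Unambiguity of the Outliers:** We say that the outliers are *$(s,\kappa)$-unambiguous* if there are a tensor $\mathcal W$ with $\mathcal W*\mathcal L_0=0$, scalars $\sigma_j\ne0$, and slices $\mathcal D_j,\mathcal Y_j$ such that, for every $j\in\Theta_0$,
$$\mathcal W*\mathcal X_j=\sigma_j\mathcal D_j,\qquad\langle\mathcal Y_j,\mathcal D_j\rangle=1,\qquad\max_{S\subseteq\Theta_0,\,|S|\le s}\ \sum_{i\in S}\|\mathcal D_i^**\mathcal Y_j\|_F^2\le\kappa.\tag{4}$$
For example, suppose that no outlier lies in $\operatorname{Range}(\mathcal L_0)$. Take $\mathcal W=\mathcal P^\perp$, $\mathcal D=\mathcal B(\mathcal P^\perp*\mathcal E_0)$ and $\mathcal Y_j=\mathcal D_j$. Then (4) holds with $\kappa=\|\mathcal D\|^2$ for every $s$. Unlike a bound on $\|\mathcal D\|$, however, (4) involves only $s$ outliers at a time.

**Main Results:** All proofs are in the Supplementary Material.

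**Theorem 1.** *Suppose that the outliers are $(s,\kappa)$-unambiguous and $\ell\kappa<1$. Then level-1 BLP returns $\Omega$ for every $\tau\in[\ell,1/\kappa)$.*

In particular, $\mu r\,\|\mathcal B(\mathcal P^\perp*\mathcal E_0)\|^2<N$ suffices when no outlier lies in the column space. The next statement compares Theorem 1 with [1].

**Proposition 1.** *Let $(\hat{\mathcal L},\hat{\mathcal E})$ solve (1) and have the correct column space and support. Let $\bar V^{(k)}$ hold the right singular vectors for the nonzero singular values of the $k$-th Fourier slice of $\hat{\mathcal L}$. Put*
$$\alpha_1=\lambda^2\|\mathcal B(\hat{\mathcal E})\|^2,\qquad\alpha_2=\lambda^{-2}\max_j\frac1{n_3}\sum_k\|\bar V^{(k)}(j,:)\|^2.$$
*If $\alpha_1+\alpha_2<1$, then Theorem 1 applies with $s=n_2$ and $\tau=\lambda^2$.*

Whenever the hypotheses and the conclusion of Theorem 1 of [1] hold, its two auxiliary tensors equal $\hat{\mathcal L}$ and $\hat{\mathcal E}$. Its hypotheses then give $\alpha_1\le1/16$ and $\alpha_2\le\rho_r/n_3$. So those instances are covered if $\rho_r<15n_3/16$.

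We now turn to random corruptions.

**Gaussian Corruption Model:** First fix $N$, the space $\operatorname{Range}(\mathcal L_0)$, and an unknown invertible tensor $\mathcal M\in\mathbb R^{n_1\times n_1\times n_3}$. Then draw a standard Gaussian $\mathcal G\in\mathbb R^{n_1\times n_2\times n_3}$. An adversary who sees $\mathcal G$ chooses $\Theta_0$, nonzero scalars $\sigma_j$, and all slices of $\mathcal L_0$ within the fixed space. The corruptions are
$$(\mathcal E_0)_j=\sigma_j\,\mathcal M*\mathcal G_j,\qquad j\in\Theta_0.\tag{5}$$
This includes the Gaussian experiments of [1]. A corrupted slice may be arbitrarily close to the subspace, or exactly orthogonal to it.

**Theorem 2.** *Assume model (5). Let $\eta=\sqrt{24\log(n_2)/n_3}$ and suppose $\eta<\sqrt{d-1}$. With probability at least $1-n_2^{-10}$, the outliers are $(s,\kappa_*)$-unambiguous, where*
$$\kappa_*=\frac{(\sqrt d+\eta)^2+\Big(\sqrt s+\sqrt{2s\log(en_2/s)/n_3}+\eta\Big)^2}{(\sqrt{d-1}-\eta)^2}.$$
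*On this event, level-1 BLP returns $\Omega$ whenever $\ell\le\tau<1/\kappa_*$.*

**Corollary 1.** *Assume model (5), and take $s=N$ and $\tau=\mu r/N$. Level-1 BLP returns $\Omega$ with probability at least $1-n_2^{-10}$ in each of the following cases.*

*(a) $\mu r(1/N+1/d)\le1-\epsilon$, $d\ge C_\epsilon$ and $n_3\ge C_\epsilon\log n_2$, where $\epsilon\in(0,1)$ and $C_\epsilon$ depends only on $\epsilon$.*

*(b) $\mu r\le\gamma\min(N,d)$ and $n_2\le\exp\big(\gamma n_3d/(\mu r)\big)$, where $\gamma>0$ is an absolute constant.*

Part (b) has an exponent of the type found in [7], multiplied by $n_3$. It holds for arbitrary incoherent inliers. If the outliers are pure noise, as in [7], then $d$ can be replaced by $n_1$ in part (a), with incoherence measured after normalization.

**Proposition 2.** *Fix $\Theta_0$ and the inliers, and let $\mathcal X_j=\sigma_j\mathcal G_j$ with $\sigma_j\neq0$ for $j\in\Theta_0$. Scale every nonzero column of every $\bar X^{(k)}$ to unit length, and let $\ell'$ be the resulting value of $\ell$. If*
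$$\ell'\le\tau<\big(1+(1+\eta)^2s/n_1\big)^{-1},$$
*then level-1 BLP on the scaled tensor returns $\Omega$ with probability at least $1-n_2^{-10}$.*

## 4. The Lifted BLP Algorithm

### 4.1. Sketch of Lifted BLP

Program (2) relaxes the choice of $s$ slices to fractional weights. We now use a tighter relaxation. Given $j\in T$, consider the following equations in $w\in\mathbb R^{n_2}$ and tubes $c_1,\dots,c_{n_2}$:
$$w_i^2=w_i,\quad w_j=1,\quad\sum_iw_i=s,\quad c_i=w_ic_i,\quad c_i=0\ \ (i\notin T),\quad\sum_i\mathcal X_i*c_i=\mathcal X_j.\tag{6}$$
A *level-$t$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on real polynomials in $(w,c)$ of degree at most $4t$ with three properties:

- $\tilde{\mathbb E}1=1$.
- $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le2t$.
- $\tilde{\mathbb E}[fg]=0$ whenever $g=0$ is a scalar equation in (6) and $\deg(fg)\le4t$.

For $t\ge2$, define
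$$\Lambda_t(j,T)=\inf_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\sum_i\|c_i\|_F^2.$$
This is a semidefinite program of size $(n_1n_2n_3)^{O(t)}$, which is polynomial for fixed $t$.

### 4.2. Guarantees for Lifted BLP

For $y>0$, let
$$\phi_t(y)=\frac{1+y+\dots+y^{t-1}}{1+y+\dots+y^t}.$$

**Theorem 3.** *For every integer $t\ge2$, $A\ge1$ and $\delta>0$, there is a constant $C=C(t,A,\delta)$ with the following property. Assume model (5), and suppose that*
$$s\le Ad,\qquad d\ge C,\qquad n_3\ge Cs^{2t-2}(\log n_2)^{4t}.$$
*Then, with probability at least $1-n_2^{-10}$, level-$t$ BLP returns $\Omega$ whenever $\ell\le\tau<\phi_t(s/d)-\delta$.*

The threshold in Corollary 1(a) corresponds to $\phi_1(N/d)$. As $t$ grows, $\phi_t(y)$ increases to $\min(1,1/y)$.

**Corollary 2.** *Let $\epsilon\in(0,1)$ and $t=\lceil2/\epsilon\rceil$. Assume model (5), $d\ge C_\epsilon$ and $n_3\ge C_\epsilon N^{2t-2}(\log n_2)^{4t}$, where $C_\epsilon$ depends only on $\epsilon$. If*
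$$\mu r\le(1-\epsilon)\min(N,\,n_1-r),$$
*then BLP with $s=N$ and $\tau=\mu r/N$ returns $\Omega$ with probability at least $1-n_2^{-10}$. The level used is $1$ if $N>2d/\epsilon$, and $t$ otherwise.*

For $\mu$ close to $1$, the rank may thus approach $\min(N,n_1/2)$, while the fraction of outliers tends to one.

## 5. Limits of Exact Recovery

**Proposition 3.**

*(a) No estimator recovers $\Omega$ on all instances with $\ell\kappa\le1$.*

*(b) In model (5), no estimator satisfies Corollary 2 with $1+\epsilon$ in place of $1-\epsilon$, however large $d$ and $n_3$ are required to be.*

*(c) Let $\mathcal L_0$ have average rank $\bar r>0$, and let every outlier slice of $\mathcal X$ be nonzero and orthogonal to $\operatorname{Range}(\mathcal L_0)$. If a solution of (1), for some $\lambda>0$, has the correct column space and support, then $|\Theta_0|\le N(n_1-\bar r)/\bar r$.*

The instances in (c) occur in model (5), since the adversary may choose $(\mathcal L_0)_j=-\mathcal P*(\mathcal E_0)_j$. So the gain of Corollary 1 cannot be obtained by a better analysis of (1).

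## 6. Conclusions

Long tubes make exact recovery possible at linear rank among exponentially many Gaussian outliers. With polynomially long tubes, convex programs of polynomial size reach the identifiability limit for $\mu$ close to $1$. We have not shown that our tube lengths are necessary, or that the threshold is optimal for each fixed $\mu>1$. The method needs a budget and a threshold in the stated ranges, and we have not treated noise on the inliers.

## Supplementary Material

### A. Standard Facts

**(F1)** [18] A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by more than $\sqrt{2u}$, in a given direction, with probability at most $e^{-u}$.

**(F2)** [19] The Chernoff bound for the event $\chi^2_m\ge(\sqrt m+\sqrt{2u})^2$ is at most $e^{-u}$.

**(F3)** [20] A real polynomial $h$ of degree at most $D$ in standard Gaussian variables satisfies $\|h\|_{L^q}\le(q-1)^{D/2}\|h\|_{L^2}$ for $q\ge2$.

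**(F4)** Let $F$ be a $d\times s$ standard real or complex Gaussian matrix, and let $y=s/d$. Wick's formula expresses $\mathbb E\,s^{-1}\operatorname{tr}(F^*F/d)^a$ as a sum of terms $y^bd^{-g}$ with integers $0\le b<a$ and $g\ge0$. The number of terms depends only on $a$. The terms with $g=0$ sum to the $a$-th moment $m_a(y)$ of the Marchenko–Pastur law $\mathrm{MP}_y$ of mean $1$ and variance $y$. Hence the expectation is $m_a(y)+O_{a,A}(1/d)$ for $y\le A$.

**(F5)** ([21], after rescaling) The monic orthogonal polynomials of $\mathrm{MP}_y$ are
$$P_0=1,\qquad P_1=x-1,\qquad P_{i+1}=(x-1-y)P_i-yP_{i-1}\quad(i\ge1),$$
and $\int P_i^2\,d\mathrm{MP}_y=y^i$. The recurrence gives $P_i(0)=(-1)^i$.

### B. Proof of Theorem 1

**Lemma 1.** *Let $\tau\ge\ell$. Suppose that every $T\supsetneq\Omega$ contains an outlier $j$ with $\Lambda_t(j,T)>\tau$. Then level-$t$ BLP returns $\Omega$.*

*Proof.* Let $j\in\Omega\subseteq T$. Let $(c_i)_{i\in\Omega}$ be the tubes of the $j$-th lateral slice of the tensor with Fourier slices $\bar\Pi^{(k)}$, and set the other $c_i$ to zero. Then $\sum_i\mathcal X_i*c_i=\mathcal X_j$ and
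$$\sum_i\|c_i\|_F^2=\frac1{n_3}\sum_k\bar\Pi^{(k)}_{jj}\le\ell.$$
At level 1, take $w$ to be the indicator of $\Omega$. At higher levels, take $w$ to be the indicator of an $s$-set containing $\Omega$, and let $\tilde{\mathbb E}$ be evaluation at $(w,c)$. In both cases $\Lambda_t(j,T)\le\ell\le\tau$.

So no inlier is ever deleted. By assumption, some outlier is deleted in each round until $T=\Omega$. ∎

Now fix $T\supsetneq\Omega$, and choose $j\in T\cap\Theta_0$ with the largest $|\sigma_j|$. Put $\theta_i=\sigma_i/\sigma_j$ for $i\in T\cap\Theta_0$, and $\theta_i=0$ otherwise. Multiplying $\sum_{i\in T}\mathcal X_i*c_i=\mathcal X_j$ on the left by $\mathcal W/\sigma_j$ removes the inliers and gives
$$\sum_{i\in T\cap\Theta_0}\mathcal D_i*(\theta_ic_i)=\mathcal D_j,\qquad|\theta_i|\le1.\tag{7}$$
Take the inner product with $\mathcal Y_j$. For any feasible point of (2), Cauchy–Schwarz yields
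$$1=\sum_{i\in T\cap\Theta_0}\theta_i\langle\mathcal D_i^**\mathcal Y_j,c_i\rangle\le\Big(\sum_{i\in T\cap\Theta_0}w_i\|\mathcal D_i^**\mathcal Y_j\|_F^2\Big)^{1/2}\Big(\sum_{i\in T}\frac{\|c_i\|_F^2}{w_i}\Big)^{1/2}.\tag{8}$$
The first sum on the right is linear in $w$. The vertices of the feasible set of $w$ are indicators of sets of size at most $s$, so this sum is at most $\kappa$ by (4). Thus $\Lambda_1(j,T)\ge1/\kappa>\tau$, and Lemma 1 applies. ∎

### C. Proofs of Theorem 2, Corollary 1 and Proposition 2

**Reduction.** At each frequency, $\mathcal M^{-1}*\mathcal L_0$ has a fixed column space of dimension at most $r$. Choose a $d\times n_1$ matrix $\bar R^{(k)}$ with orthonormal rows that annihilates it. Put $\mathcal W=\mathcal R*\mathcal M^{-1}$ and $\mathcal Z=\mathcal R*\mathcal G$. Then
$$\mathcal W*\mathcal L_0=0,\qquad\mathcal W*\mathcal X_j=\sigma_j\mathcal Z_j\quad(j\in\Theta_0),\tag{9}$$
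and $\mathcal Z\in\mathbb R^{d\times n_2\times n_3}$ is standard Gaussian. Note that $\mathcal Z_i$ is defined for inlier indices too. The events used for Theorems 2 and 3 depend only on $\mathcal Z$, so they cover every choice of the adversary.

**Proof of Theorem 2.** Let $\bar z_j^{(k)}$ be the $j$-th column of $\bar Z^{(k)}$. Let $\mathcal O_j$ be the slice with Fourier columns $\bar z_j^{(k)}/\|\bar z_j^{(k)}\|$, so that $\mathcal O_j^**\mathcal O_j=\mathcal I$. For each $j$, each of the following three bounds fails with probability at most $n_2^{-12}$.

(i) The quantity
$$\nu_j=\langle\mathcal O_j,\mathcal Z_j\rangle=\frac1{n_3}\sum_k\|\bar z_j^{(k)}\|$$
is 1-Lipschitz in $\mathcal Z_j$, by Cauchy–Schwarz and Parseval. The variance bound in (F1) gives $\mathbb E\|\bar z_j^{(k)}\|\ge\sqrt{n_3(d-1)}$. The tail bound in (F1) then gives $\nu_j\ge\sqrt{n_3}(\sqrt{d-1}-\eta)$.

(ii) By (F2), $\|\mathcal Z_j^**\mathcal O_j\|_F=\|\mathcal Z_j\|_F\le\sqrt{n_3}(\sqrt d+\eta)$.

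(iii) Given $\mathcal Z_j$, the tubes $\mathcal O_j^**\mathcal Z_i$ for $i\ne j$ are independent and standard Gaussian. So $\sum_{i\in S}\|\mathcal Z_i^**\mathcal O_j\|_F^2$ is $\chi^2_{|S|n_3}$ when $j\notin S$. There are at most $(en_2/s)^s$ such sets of size $\min(s,n_2-1)$. Apply (F2) with $u=s\log(en_2/s)+12\log n_2$ and take a union bound. For all $S\not\ni j$ with $|S|\le s$, we obtain
$$\sum_{i\in S}\|\mathcal Z_i^**\mathcal O_j\|_F^2\le n_3\Big(\sqrt s+\sqrt{2s\log(en_2/s)/n_3}+\eta\Big)^2.$$

All these bounds hold together with probability at least $1-3n_2^{-11}\ge1-n_2^{-10}$. They give (4) with $\mathcal D_j=\mathcal Z_j$, $\mathcal Y_j=\mathcal O_j/\nu_j$ and $\kappa=\kappa_*$. The last claim follows from Theorem 1. ∎

**Proof of Corollary 1.** (a) For $C_\epsilon$ large enough, $\kappa_*\le(1+\epsilon)(1+N/d)$. Hence $\tau\kappa_*\le(1+\epsilon)(1-\epsilon)<1$.

(b) Since $\mu r\ge1$, we have $N,d\ge1/\gamma$ and $\eta^2\le24\gamma d$. For small $\gamma$, it follows that
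$$(\sqrt{d-1}-\eta)^2\ge d/2,\qquad(\sqrt d+\eta)^2+3\eta^2\le2d,\qquad\log(en_2/N)\le\frac{\gamma n_3d}{\mu r}.$$
Using $(x_1+x_2+x_3)^2\le3(x_1^2+x_2^2+x_3^2)$, we get $\kappa_*\le4+6N/d+12\gamma N/(\mu r)$. Thus $\tau\kappa_*\le22\gamma<1$. ∎

**Proof of Proposition 2.** Let $\mathcal X$ denote the scaled tensor. Fix $j\in\Theta_0$ and $i\ne j$. The signs of the $\sigma$'s do not affect the norms below, so we take them positive. Condition on $\mathcal X_i$, and replace its zero Fourier columns by unit vectors to get a slice $\mathcal V$.

The variable $\|\mathcal V^**\mathcal G_j\|_F^2$ is $\chi^2_{n_3}$. The lengths of the Fourier columns of $\mathcal G_j$ are independent of their directions, so
$$\mathbb E\big[\|\mathcal V^**\mathcal G_j\|_F^2\,\big|\,\mathcal X_j\big]=n_1n_3\|\mathcal V^**\mathcal X_j\|_F^2\ge n_1n_3\|\mathcal X_i^**\mathcal X_j\|_F^2.$$
By Jensen's inequality, the Chernoff bound (F2) also applies to the right side. With probability at least $1-n_2^{-10}$, we therefore have $\|\mathcal X_i^**\mathcal X_j\|_F^2\le(1+\eta)^2/n_1$ for all such pairs.

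Also $\langle\mathcal X_j,\mathcal X_j\rangle=\|\mathcal X_j^**\mathcal X_j\|_F^2=1$. Take the inner product of the equality constraint in (2) with $\mathcal X_j$, and argue as in (8). This gives
$$\Lambda_1(j,T)\ge\big(1+(1+\eta)^2s/n_1\big)^{-1}>\tau$$
for every outlier $j\in T$. Lemma 1 completes the proof. ∎

### D. Proofs of Theorem 3 and Corollary 2

Use (9), and put $y=s/d$, $\mathcal D=\mathcal Z/\sqrt{dn_3}$ and $\mathcal H=\mathcal D^**\mathcal D$. Let $\mathcal H_w$ be $\mathcal H$ with its $(i,i')$ tube multiplied by $w_iw_{i'}$. Powers of $\mathcal H_w$ are taken in the t-product, and $C'$ denotes constants that depend only on $t$ and $A$.

The main step shows that every pseudo-expectation sees the Marchenko–Pastur moments, whichever slices it tries to select.

**Lemma 2.** *With probability at least $1-n_2^{-10}$, the following holds for all $T$, all $j\in T$, all level-$t$ pseudo-expectations for (6), and all $1\le a\le2t$:*
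$$\Big|\tilde{\mathbb E}\langle\mathring e_j,\mathcal H_w^a*\mathring e_j\rangle-m_a(y)\Big|\le C'\Big(\frac1d+\frac{s^{t-1}(\log n_2)^{2t}}{\sqrt{n_3}}\Big).$$

*Proof.* **Expansion.** For a closed walk $\omega=(i_0,\dots,i_a)$ with $i_0=i_a=j$, let $V(\omega)$ be its set of indices, and define
$$h(\omega)=\frac1{n_3}\sum_k\prod_{b=1}^a\bar H^{(k)}_{i_{b-1}i_b}.$$
This number is real by conjugate symmetry. Write $\pi(V)=\tilde{\mathbb E}\prod_{i\in V}w_i$. Since $w_i^2=w_i$,
$$\tilde{\mathbb E}\langle\mathring e_j,\mathcal H_w^a*\mathring e_j\rangle=\sum_\omega h(\omega)\,\pi(V(\omega)).\tag{10}$$

**Weights.** For $|V|\le2t$, we have $\pi(V)=\tilde{\mathbb E}(\prod_{i\in V}w_i)^2\ge0$. The constraints also give $\pi(\{j\})=1$ and
$$\sum_{i\notin V}\pi(V\cup\{i\})=(s-|V|)\,\pi(V).$$
Call the pattern of equalities among $i_0,\dots,i_a$ the *shape* of $\omega$. By induction, the weights $\pi(V(\omega))$ of the walks of a given shape with $v$ distinct indices sum to $(s-1)\cdots(s-v+1)$. This is exactly the number of walks of that shape inside a fixed $s$-set containing $j$.

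**Mean.** The expectation $\mathbb Eh(\omega)$ depends only on the shape. So if we replace $h(\omega)$ by $\mathbb Eh(\omega)$ in (10), we get the same value as for the indicator $w$ of a fixed $s$-set containing $j$. By exchangeability and (F4), this value is $m_a(y)+O_{t,A}(1/d)$.

**Fluctuation.** The $L^{4t}$ norm of an entry of $\bar H^{(k)}$ is at most $C'$ on the diagonal and at most $C'/\sqrt d$ off it. A closed walk with $v\ge2$ distinct indices has at least $v$ steps between distinct indices. Hölder's inequality and independence across conjugate classes of frequencies give
$$\operatorname{Var}h(\omega)\le C'd^{-v}/n_3\quad(v\ge2),\qquad\operatorname{Var}h(\omega)\le C'/n_3\quad(v=1).$$
The polynomial $h(\omega)$ has degree at most $4t$ in $\mathcal Z$. Apply (F3) and Markov's inequality with $q=(2t+11)\log n_2$. Except with probability $e^{-q}$,
$$|h(\omega)-\mathbb Eh(\omega)|\le e\,q^{2t}\sqrt{\operatorname{Var}h(\omega)}.$$
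Counting all roots, there are at most $n_2^{2t+1}$ closed walks of length at most $2t$. So this bound holds for all of them with probability at least $1-n_2^{-10}$.

The weights are nonnegative, so a shape with $v\ge2$ contributes to (10) an error of at most
$$C's^{v-1}d^{-v/2}\,\frac{(\log n_2)^{2t}}{\sqrt{n_3}}.$$
Here $s^{v-1}d^{-v/2}\le A^ts^{t-1}$, because $s\le Ad$ and $v\le2t$. The shape with $v=1$ contributes at most $C'(\log n_2)^{2t}/\sqrt{n_3}$. The number of shapes depends only on $t$, and the lemma follows. ∎

**Proof of Theorem 3.** Work on the event of Lemma 2. Fix $T\supsetneq\Omega$, and choose $j$ and $\theta_i$ as in (7). Let $\tilde{\mathbb E}$ be any level-$t$ pseudo-expectation for $(j,T)$. Let $\mathcal C$ be the $n_2\times1\times n_3$ tensor with tubes $\theta_ic_i$.

By (9), the entries of $\mathcal D_j-\mathcal D*\mathcal C$ are linear combinations of the linear constraints in (6). Using also $w_j=1$ and $w_ic_i=c_i$, the $i$-th tube of $\mathcal H_w*(\mathring e_j-\mathcal C)$ reduces to $w_i\,\mathcal D_i^**(\mathcal D_j-\mathcal D*\mathcal C)$. Hence every entry of $\mathcal H_w*(\mathring e_j-\mathcal C)$ is a sum of multiples of constraints, each of degree at most $3$.

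Take the polynomial that attains the Christoffel function of $\mathrm{MP}_y$ at $0$:
$$p(x)=\frac{\sum_{i=0}^t(-1)^iy^{t-i}P_i(x)}{1+y+\dots+y^t}.$$
By (F5),
$$p(0)=1,\qquad\int p^2\,d\mathrm{MP}_y=\frac{y^t}{1+y+\dots+y^t}=1-\phi_t(y).$$
The coefficients of $p$ are bounded by $C'$ for $0<y\le A$.

Write $f(x)=1-p(x)=x\,g(x)$, where $\deg g\le t-1$. Since $\mathcal H_w$ is self-adjoint,
$$\tilde{\mathbb E}\langle f(\mathcal H_w)*\mathring e_j,\ \mathring e_j-\mathcal C\rangle=\tilde{\mathbb E}\langle g(\mathcal H_w)*\mathring e_j,\ \mathcal H_w*(\mathring e_j-\mathcal C)\rangle=0.$$
The last equality holds because all the multiples of constraints involved have degree at most $2t+1$. The entries of $\mathcal C-f(\mathcal H_w)*\mathring e_j$ have degree at most $2t$, so
$$0\le\tilde{\mathbb E}\|\mathcal C-f(\mathcal H_w)*\mathring e_j\|_F^2=\tilde{\mathbb E}\|\mathcal C\|_F^2-\tilde{\mathbb E}\langle\mathring e_j,(2f-f^2)(\mathcal H_w)*\mathring e_j\rangle.$$
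Now $2f-f^2=1-p^2$ and $|\theta_i|\le1$. For $C$ large enough, Lemma 2 therefore gives
$$\tilde{\mathbb E}\sum_i\|c_i\|_F^2\ \ge\ \tilde{\mathbb E}\|\mathcal C\|_F^2\ \ge\ 1-\tilde{\mathbb E}\langle\mathring e_j,p^2(\mathcal H_w)*\mathring e_j\rangle\ \ge\ \phi_t(y)-\delta.$$
Thus $\Lambda_t(j,T)\ge\phi_t(y)-\delta>\tau$, and Lemma 1 applies. ∎

**Proof of Corollary 2.** Put $A=2/\epsilon$ and $y=N/d$. If $y>A$, then
$$\mu r(1/N+1/d)\le(1-\epsilon)(1+\epsilon/2)\le1-\epsilon/2,$$
and Corollary 1(a) applies.

Otherwise, note that $\phi_t(y)\ge\frac t{t+1}\min(1,1/y)$. This follows from $1-\phi_t(y)=y^t/\sum_{i=0}^ty^i$ when $y\le1$, and from $1-y\phi_t(y)=1/\sum_{i=0}^ty^i$ when $y\ge1$. Since $\tau\le(1-\epsilon)\min(1,1/y)$, we get
$$\phi_t(y)-\tau\ge\frac\epsilon2\min(1,1/y)\ge\frac{\epsilon^2}4.$$
Apply Theorem 3 with $\delta=\epsilon^2/5$. ∎

### E. Proofs of Propositions 1 and 3

Let $(\hat{\mathcal L},\hat{\mathcal E})$ solve (1) and have the correct column space and support. Write the compact SVD of the $k$-th Fourier slice of $\hat{\mathcal L}$ as $\bar U^{(k)}\Sigma^{(k)}\bar V^{(k)*}$. Optimality gives a common subgradient $\mathcal Q$ of $\|\cdot\|_*$ at $\hat{\mathcal L}$ and of $\lambda\|\cdot\|_{2,1}$ at $\hat{\mathcal E}$. It satisfies
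$$\|\mathcal Q\|\le1,\qquad\bar U^{(k)*}\bar Q^{(k)}=\bar V^{(k)*},\qquad\max_j\|\mathcal Q_j\|_F\le\lambda,\qquad\mathcal Q_j=\lambda\mathcal B(\hat{\mathcal E})_j\ \ (j\in\Theta_0).\tag{11}$$

**Proof of Proposition 1.** Let $\bar V_S^{(k)}$ denote the rows of $\bar V^{(k)}$ indexed by $S$. By (11), $\|\bar V^{(k)}_{\Theta_0}\|^2\le\alpha_1$, so all eigenvalues of $\bar V_\Omega^{(k)*}\bar V_\Omega^{(k)}$ are at least $1-\alpha_1$. Since $\hat{\mathcal L}_\Omega=\mathcal X_\Omega$,
$$\bar\Pi^{(k)}=\bar V^{(k)}_\Omega\big(\bar V_\Omega^{(k)*}\bar V^{(k)}_\Omega\big)^{-1}\bar V_\Omega^{(k)*}.$$
Therefore $\ell\le\lambda^2\alpha_2/(1-\alpha_1)<\lambda^2$.

Again by (11), $\|\mathcal P*\mathcal B(\hat{\mathcal E})_j\|_F^2\le\alpha_2$ for $j\in\Theta_0$. Take
$$\mathcal W=\mathcal P^\perp,\qquad\mathcal D=\mathcal P^\perp*\mathcal B(\hat{\mathcal E}),\qquad\sigma_j=\|\hat{\mathcal E}_j\|_F,\qquad\mathcal Y_j=\mathcal D_j/\|\mathcal D_j\|_F^2.$$
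Then $\|\mathcal D_j\|_F^2\ge1-\alpha_2$ and $\|\mathcal D\|^2\le\alpha_1/\lambda^2$. So (4) holds with $\kappa=\alpha_1/(\lambda^2(1-\alpha_2))<\lambda^{-2}$. ∎

**Proof of Proposition 3.** (a) Let $n_1=2r$ and $n_2=2N$, with $r$ dividing $N$. Let the first frontal slice of $\mathcal X$ contain $N/r$ copies of each standard basis vector of $\mathbb R^{2r}$, and let the other frontal slices vanish. The copies of the first $r$ basis vectors may be the inliers, and so may the copies of the last $r$. Both choices give $\ell=r/N$ and $\kappa=N/r$, with the same data.

(b) Let $n_1=N=2r$, $n_2=2N$ and $\mathcal M=\mathcal I$. Let the first $N$ slices be standard Gaussian on the first $r$ rows and zero elsewhere. Let the last $N$ slices be standard Gaussian on the last $r$ rows and zero elsewhere.

This distribution arises in model (5) with either half as the inliers: for the outliers, choose $\sigma_j=1$ and $(\mathcal L_0)_j=-\mathcal P*\mathcal G_j$. By (3), for large $r$ and $n_3$, both halves admit $\mu=1+\epsilon$ with probability at least $0.9$. Then $\mu r=(1+\epsilon)\min(N,d)$. Any estimator errs on this event with probability at least $0.45$ under one of the two explanations.

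(c) For $j\in\Theta_0$, orthogonality gives $\|\hat{\mathcal E}_j\|_F^2=\|\mathcal X_j\|_F^2+\|\hat{\mathcal L}_j\|_F^2$. Setting $\hat{\mathcal L}_j$ to zero does not increase the nuclear norm, so optimality forces $\hat{\mathcal L}_j=0$. By (11), $\mathcal Q_j$ is then orthogonal to the column space and has norm $\lambda$. Hence
$$|\Theta_0|\lambda^2\le\|\mathcal P^\perp*\mathcal Q\|_F^2\le n_1-\bar r,\qquad\bar r=\|\mathcal P*\mathcal Q\|_F^2\le N\lambda^2.$$
Eliminating $\lambda$ proves the claim. ∎
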